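# The Replica Formula for Semi-Blind Cascaded Channel Estimation: Counterexamples and a Corrected Large-System Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Liu, Yuan, Zhang and Liang used the replica method to state that the four minimum mean square errors (MMSEs) of semi-blind channel estimation with a reconfigurable intelligent surface (RIS) converge to a solution of a scalar fixed-point system. We show that this statement is false, so it has no proof at full strength. For Rayleigh channels and QPSK symbols, at every positive noise level and on-probability, there are dimension ratios at which every solution of the system lies below the true error. One counterexample concerns the direct channel in long blocks. A second concerns the data in short blocks and does not need the RIS.

For the same priors we prove a corrected equation in one unknown. At all ratios it bounds from below the errors of the two channels that end at the base station. With $K$ users and $M$ antennas, it determines all four limiting errors to within $O(K/M)$, up to the RIS phase ambiguity. This last result assumes an on-probability strictly between 0 and 1, more than $K$ pilots by a fixed factor, and a block length that is a sufficiently large multiple of $K$. We do not determine the exact limit at fixed $M/K$.

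## I. Introduction

### A. Motivation

In an RIS-aided uplink, the reflected signal is a product of three matrices: the RIS-to-base-station channel, the user-to-RIS channel and the transmitted symbols. A semi-blind receiver estimates these and the direct channel from a block that contains only a few pilots. The MMSEs of this task are the natural benchmark for any such receiver.

The main theoretical result of He et al. [1, Prop. 1] expresses these MMSEs through scalar equations when all dimensions grow proportionally. Its derivation relies on unproved replica assumptions, which invites the search for a short rigorous proof. No such proof exists, because the conclusion is false. This paper gives a short disproof and then establishes a replacement.

### B. Contributions

All results assume Rayleigh channels and positive noise variance. Symbols are QPSK, except in one remark on Gaussian data.

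1. We disprove [1, Prop. 1] in its own case study (Proposition 1). Each of the two counterexamples compares an upper bound on all solutions of the replica equations with a lower bound on the true error. Both persist when the ambiguities of the factorization are resolved for the receiver.

2. We derive a corrected equation that gives lower bounds on two channel errors at all dimension ratios (Proposition 2(a)).

3. We show that these bounds are attained, and that the other two errors vanish, to within $O(K/M)$ (Proposition 2(b)). This requires an on-probability in $(0,1)$, a pilot-to-user ratio above one and long enough blocks, and it allows for the RIS phase ambiguity. Without the RIS, and with a pilot-to-user ratio above one, the prediction of [1] becomes correct as $M/K\to\infty$.

### C. Related Work

The calculation in [1] extends the replica analysis of matrix factorization by Kabashima et al. [2] and its application to massive MIMO by Wen et al. [3]. The closest earlier work to ours is that of Schmidt [4] and Maillard et al. [5]. They argued, through Gaussian matrix denoising and a high-temperature expansion, that the formula of [2] neglects correlations and is not exact at extensive rank. The observation that formulas of this kind fail is theirs. We give elementary rigorous counterexamples in the model with pilots and discrete symbols, and we identify a further failure caused by the on-off pattern.

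Our tools are classical. The first counterexample is a Bayesian Cramér–Rao argument [6]. That on-off training inflates least-squares errors was observed in [7]. The second counterexample uses the fact that a noncoherent Rayleigh channel sees its input only through a Gram matrix [8].

The corrected equation is obtained by the leave-one-out resolvent method, as in [9], and reduces to the Tse–Hanly equation [10] without the RIS. The matching upper bound combines a Procrustes inequality of Tu et al. [11, Lemma 5.4], identification of rows by their zeros [12], [13], and an empirical Bayes estimator in the style of Efron and Morris [14].

### D. Organization and Notation

Sections II and III state the model and the claim of [1]. Section IV gives the counterexamples, Section V gives the corrected limit, and Section VI concludes. The two propositions are proved in the appendices.

We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $\odot$ for the entrywise product. For a wide matrix, $s(A)=\min_{\|r\|=1}\|rA\|$, where $r$ is a row vector. Mutual information $\mathsf I$ is measured in nats.

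## II. System Model

With $M$ antennas, $N$ RIS elements, $K$ users and block length $T$, the base station receives

$$Y=G\big(S\odot(FX)\big)+HX+W. \tag{1}$$

The matrices $G\in\mathbb C^{M\times N}$, $F\in\mathbb C^{N\times K}$, $H\in\mathbb C^{M\times K}$ and $W$ have i.i.d. circular Gaussian entries of variances $q_g,q_f,q_h$ and $\sigma^2>0$. The entries of $S\in\{0,1\}^{N\times T}$ are i.i.d. with mean $\rho\in(0,1]$. The entries of $X=[X_p,X_d]$ are i.i.d. unit-power QPSK, with $T_p$ pilot columns and $T_d$ data columns. All six matrices are independent. The receiver observes $\mathcal Y=(Y,S,X_p)$.

As in [1], we let $K\to\infty$ while keeping fixed $Nq_g$, $Kq_f$, $Kq_h$ and the positive ratios

$$\alpha=\frac MK,\quad \nu=\frac NK,\quad \beta_p=\frac{T_p}K,\quad \beta_d=\frac{T_d}K,\quad \beta=\beta_p+\beta_d .$$

Put $P_r=NKq_gq_f$, $P_h=Kq_h$ and $P=\sigma^2+P_r+P_h$. The case *without the RIS* means $N=0$, $P_r=0$ and $\rho=1$. Otherwise all powers are positive.

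It is convenient to write (1) as $Y=\Theta Z+W$, where $\Theta=[G/\sqrt{q_g},\,H/\sqrt{q_h}]$ is standard Gaussian and $Z$ has columns

$$z_t=B_tx_t,\qquad B_t=\begin{bmatrix}\sqrt{q_g}\,\mathrm{diag}(s_t)F\\ \sqrt{q_h}\,I\end{bmatrix}.$$

Subscripts $g$ and $h$ select the first $N$ and the last $K$ coordinates. Given $Z$, the rows of $Y$ are i.i.d. Gaussian with covariance $\Sigma=\sigma^2I+Z^{\mathsf H}Z$. If $F$ and $X_d$ are revealed, then $\Theta$ has a Gaussian posterior with independent rows. Its mean and row covariance are

$$\Theta^\star=Y\Sigma^{-1}Z^{\mathsf H},\qquad Q=(I+\sigma^{-2}ZZ^{\mathsf H})^{-1}. \tag{2}$$

We use the following moments. Here $f_n^{\mathsf T}$ is row $n$ of $F$, $x$ is a QPSK vector and $A$ is any fixed matrix:

$$\begin{gathered}\mathbb E\|f_n\|^4=K(K+1)q_f^2,\qquad \mathbb E\,\mathrm{tr}(F^{\mathsf H}F)^2=NK(N+K)q_f^2,\\ \mathrm{var}(x^{\mathsf H}Ax)=\sum_{i\ne j}|A_{ij}|^2.\end{gathered} \tag{3}$$

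## III. Problem Formulation

### A. Bayesian MMSE Estimation

The channel variances tend to zero, so channel errors are meaningful only relative to them. Define

$$\mathcal E_H=\frac{\mathbb E\|H-\mathbb E[H|\mathcal Y]\|_F^2}{MKq_h},\qquad \mathcal E_X=\frac{\mathbb E\|X_d-\mathbb E[X_d|\mathcal Y]\|_F^2}{KT_d}.$$

The map $(G,F)\mapsto(-G,-F)$ preserves both the prior and $\mathcal Y$. Hence the posterior means of $G$ and $F$ vanish, and their MMSEs as defined in [1] are exactly $q_g$ and $q_f$. The simulations in [1] remove a diagonal ambiguity. We do likewise and set

$$\mathcal E_G=\inf_{\hat G}\frac{\mathbb E\min_D\|G-\hat GD\|_F^2}{MNq_g},\qquad \mathcal E_F=\inf_{\hat F}\frac{\mathbb E\min_D\|F-D\hat F\|_F^2}{NKq_f}.$$

Here $D$ ranges over diagonal unitary matrices, and $\hat G,\hat F$ over functions of $\mathcal Y$. Randomized estimators do no better, since their random seed can be fixed. The counterexamples involve only $\mathcal E_H$ and $\mathcal E_X$, so they do not depend on this convention.

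### B. The Replica Claim

For $i\in\{g,f,h,x\}$, let $\mathrm{MSE}_i$ be the MMSE of one entry observed in Gaussian noise of variance $1/\tilde m_i$. Put $m_i=q_i-\mathrm{MSE}_i$, with $q_x=1$. The system of [1] is

$$\begin{aligned}
\tilde m_g&=T_pm_{c_p}a_p+T_dm_{c_d}a_d, & \tilde m_f&=T_pb_p+T_dm_xb_d,\\
\tilde m_h&=T_pa_p+T_dm_xa_d, & \tilde m_x&=Nm_fb_d+Mm_ha_d,
\end{aligned} \tag{4}$$

where, for $o\in\{p,d\}$,

$$\begin{gathered}
a_o=\frac{\rho}{\sigma^2+\rho N(q_gq_c-m_gm_{c_o})+K(q_h-m_hm_{x_o})},\\
b_o=\frac{\rho}{1/(Mm_ga_o)+\delta_o},\qquad m_{c_o}=q_c-\frac{\delta_o}{1+Mm_ga_o\delta_o}.
\end{gathered} \tag{5}$$

In (5), $m_{x_p}=1$, $m_{x_d}=m_x$, $q_c=\rho Kq_f$ and $\delta_o=K(q_f-m_fm_{x_o})$. We read $b_o=0$ when $m_g=0$. The $a_o$ are inverse variances, and solutions are understood to have $a_o>0$. This is automatic when $m_g=0$, the only value compatible with the literal definition of the error of $G$.

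**Claim [1, Prop. 1].** *As $K\to\infty$, the four MMSEs converge to the values $\mathrm{MSE}_i$ at some solution of (4)–(5).*

## IV. Counterexamples

### A. Preliminaries

**Lemma 1.** *Let $\kappa=\rho P_h/P$. Every solution of (4)–(5) satisfies*

$$\frac{\mathrm{MSE}_h}{q_h}\le\frac1{1+\kappa\beta_p},\qquad \mathrm{MSE}_x\le\Big(1+\frac{\alpha\kappa^2\beta_p}{1+\kappa\beta_p}\Big)^{-1}. \tag{6}$$

*Proof.* Both $q_c$ and $q_c-m_{c_o}$ lie in $[0,Kq_f]$. Therefore

$$q_gq_c-m_gm_{c_o}=(q_g-m_g)q_c+m_g(q_c-m_{c_o})\le Kq_gq_f,$$

which gives $a_o\ge\rho/P$. By (4), $q_h\tilde m_h\ge\kappa\beta_p$ and $\tilde m_x\ge\alpha\kappa\,m_h/q_h$. Linear estimation gives $\mathrm{MSE}_i\le q_i/(1+q_i\tilde m_i)$. Apply this first to $h$ and then to $x$. ∎

The proof is unchanged if any of the factors $\rho$ in (5) or in $q_c$ are deleted. Correcting those factors therefore cannot save the claim.

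### B. Main Result

**Proposition 1.**

*(a) With the RIS, for every $K$, and even if $F$ and $X_d$ are revealed to the receiver,*

$$\mathcal E_H\ge\Big[1+\frac1\nu+\frac{P_h}{\rho^2P_r}+\frac{(1-\rho)P_h\beta}{\rho\,\sigma^2\nu}\Big(1+\frac1K\Big)\Big]^{-1}. \tag{7}$$

*(b) With or without the RIS, and even if $F$ and any discrete side information of entropy $o(K^2)$ are revealed,*

$$\liminf_{K\to\infty}\mathcal E_X\ge1-\beta\ln\Big(1+\frac{\alpha(P_r+P_h)}{\beta\sigma^2}\Big). \tag{8}$$

*(c) For every choice of $\rho$, $\sigma^2$ and the powers, the claim is false in each of the following regimes:*

- *with the RIS, for any $\alpha$, when $\beta_p=\beta_d=\nu$ is sufficiently large;*
- *with or without the RIS, when $\beta_p=\beta_d=\varepsilon$, $\alpha=\varepsilon^{-2}$ and $\varepsilon$ is sufficiently small.*

Parts (a) and (b) are proved in Appendix A, and part (c) follows at once. In the first regime, the first bound in (6) tends to zero as $\nu\to\infty$, while (7) stays bounded away from zero. In the second, the second bound in (6) tends to zero as $\varepsilon\to0$, while (8) tends to one.

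The side information in (b) can specify a permutation of the users and a QPSK rotation for each, since this takes at most $K\ln(4K)$ nats.

### C. Case Study: Explicit Instances

*Direct channel.* Take $\rho=\frac12$, $P_r=P_h=\sigma^2=1$ and $\nu=\beta_p=\beta_d=60$. Every solution of (4)–(5) has $\mathrm{MSE}_h/q_h\le1/11$. However, $\mathcal E_H\ge1/8$ for every $M$ and every $K\ge3$. The cause is that $S$ has mean $\rho$, so the reflected signal contains the term $\rho GFX$, which is confounded with $HX$.

*Data.* Remove the RIS, and take $P_h=\sigma^2=1$, $\beta_p=\beta_d=0.01$ and $\alpha=10^4$. Every solution has $\mathrm{MSE}_x<0.04$, whereas $\liminf\mathcal E_X>0.73$. This instance refutes the bilinear special case as well, and it involves no normalization of the error.

*Gaussian data.* The claim is made for general priors, and for $\mathcal{CN}(0,1)$ data a symmetry disproves it. Let $\Pi$ project onto the span of the pilots and put $U=2\Pi-I$. The map $(F,H,X_d)\mapsto(FU,HU,UX_d)$ preserves the prior and $\mathcal Y$. Hence $(I-\Pi)\mathbb E[X_d|\mathcal Y]=0$, and $\mathcal E_X\ge1-\beta_p$ for all $\alpha$ and $\beta_d$. Lemma 1 still applies, so it contradicts the claim whenever $\beta_p<1$ and $\alpha$ is large.

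## V. Asymptotic Performance Analysis

### A. Preliminaries

Let $\mu_\nu$ be the Marchenko–Pastur law of mean one that is the limiting spectral distribution of $F^{\mathsf H}F/(Nq_f)$. For $u>0$ define

$$\gamma=1+\frac{\rho(1-\rho)P_ru}{\nu},\qquad \phi(w)=\frac1u+P_h+\frac{\rho^2P_rw}{\gamma},$$

$$e_g(u)=\frac1\gamma-\frac{\rho^2P_r}{\nu\gamma^2}\int\frac{w}{\phi(w)}\,d\mu_\nu(w),\qquad e_h(u)=1-\int\frac{P_h}{\phi(w)}\,d\mu_\nu(w). \tag{9}$$

The corrected equation is

$$\beta-\sigma^2u=\nu\big(1-e_g(u)\big)+1-e_h(u). \tag{10}$$

Appendix B shows that it has exactly one positive solution. We write $e_g,e_h$ for the values of (9) at that solution. They do not depend on $\alpha$.

### B. Main Result

**Proposition 2.**

*(a) With the RIS, at all ratios, the normalized MMSEs of $G$ and $H$ given $(\mathcal Y,F,X_d)$ converge to $e_g$ and $e_h$. Given $\mathcal Y$ alone,*

$$\liminf_{K\to\infty}\mathcal E_G\ge e_g,\qquad \liminf_{K\to\infty}\mathcal E_H\ge e_h.$$

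*(b) Suppose also that $0<\rho<1$. There is a constant $\beta_0=\beta_0(\nu,\rho,P_r,P_h)$ such that, if $\beta_p>1$ and $\beta\ge\beta_0$, then*

$$\limsup_{K\to\infty}\Big(|\mathcal E_G-e_g|+\mathcal E_F+|\mathcal E_H-e_h|+\mathcal E_X\Big)\le\frac C\alpha, \tag{11}$$

*where $C$ does not depend on $\alpha$.*

*(c) Without the RIS, if $\beta_p>1$, then $\limsup_K(|\mathcal E_H-e_h|+\mathcal E_X)\le C/\alpha$. Here $e_h$ is the unique positive solution of*

$$\frac1{e_h}=1+\frac{\beta P_h}{\sigma^2+P_he_h}. \tag{12}$$

The proof is given in Appendices B and C. In (b), the required number of pilots does not grow with the size of the RIS.

Part (c) identifies a regime in which the claim of [1] survives. Without the RIS, (6) forces $m_x\to1$ as $\alpha\to\infty$, and (4)–(5) then reduce to (12). So for $\beta_p>1$, the discrepancy between the claim and the truth vanishes in that limit.

### C. Case Study: High Signal-to-Noise Ratio

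Let $0<\rho<1$ and $\beta>\nu+1$, and let $\sigma\to0$. The right side of (10) is at most $\nu+1$, so $u\to\infty$. Then $e_g,e_h\to0$ and $\sigma^2u\to\beta-\nu-1$. Expanding (9) gives

$$q_he_h\sim\frac{\sigma^2}{T-N-K}\Big(1+\frac{\rho N}{(1-\rho)K}\Big).$$

The last factor is the cost of confounding $HX$ with $\rho GFX$. At the ratios simulated in [1], namely $N/K=6.4$ and $\rho=0.3$, it is about $3.74$, or $5.7$ dB. By Proposition 2(a), no receiver avoids it in the large-system limit.

## VI. Conclusions

Proposition 1 of [1] is false, both with and without the RIS. Equation (10) supplies valid lower bounds for Rayleigh channels and QPSK symbols. Under the hypotheses of Proposition 2(b), it gives all four errors to within $O(K/M)$.

Our replacement is narrower than the original claim. It does not give the exact limit at fixed $\alpha$, the constant $\beta_0$ is not explicit, and the estimator in its proof is not claimed to be efficient. We make no assertion about the performance of the Tri-AMP algorithm of [1].

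## Appendix A. Proof of Proposition 1

**Part (a).** By (2), the normalized MMSE of $H$ with $F$ and $X_d$ revealed is $K^{-1}\mathbb E\,\mathrm{tr}\,Q_{hh}$, and this is at most $\mathcal E_H$. For any random $(N+K)\times K$ matrix $V$, the Cauchy–Schwarz inequality gives

$$|\mathbb E\,\mathrm{tr}\,V_h|^2\le\mathbb E\,\mathrm{tr}\,Q_{hh}\cdot\mathbb E\,\mathrm{tr}(V^{\mathsf H}Q^{-1}V)=\mathbb E\,\mathrm{tr}\,Q_{hh}\cdot\mathbb E\big(\|V\|_F^2+\sigma^{-2}\|V^{\mathsf H}Z\|_F^2\big).$$

Choose $V_g=-F/\sqrt{q_g}$ and $V_h=\rho F^{\mathsf H}F/\sqrt{q_h}$. This choice cancels the mean of $S$:

$$V^{\mathsf H}z_t=\sum_n(\rho-s_{nt})\,\bar f_n\,(f_n^{\mathsf T}x_t).$$

The summands are uncorrelated, so (3) yields

$$\mathbb E\,\mathrm{tr}\,V_h=\frac{\rho NKq_f}{\sqrt{q_h}},\qquad \mathbb E\|V\|_F^2=\frac{NKq_f}{q_g}+\frac{\rho^2NK(N+K)q_f^2}{q_h},$$

$$\mathbb E\|V^{\mathsf H}Z\|_F^2=\rho(1-\rho)\,TNK(K+1)q_f^2 .$$

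Substituting these values gives (7). ∎

**Part (b).** Fix a data column $t$. Let $\Pi$ project onto the span of the other columns of $Z$, and put

$$\mathcal G=(F,S,X_{-t},\Theta\Pi,W_{-t}),$$

where the subscript $-t$ deletes column $t$. Then $\mathcal G$ determines $Y_{-t}$ and is independent of $x_t$. Given $\mathcal G$, the matrix $\Theta(I-\Pi)$ retains its prior law. Hence, given $(\mathcal G,x_t)$,

$$y_t\sim\mathcal{CN}(Lx_t,\,vI_M),\qquad L=\Theta\Pi B_t,\quad v=\sigma^2+x_t^{\mathsf H}Ax_t,\quad A=B_t^{\mathsf H}(I-\Pi)B_t.$$

Given $\mathcal G$ alone, $y_t$ has covariance $LL^{\mathsf H}+\bar vI$, where $\bar v=\mathbb E[v|\mathcal G]$. Since the Gaussian law maximizes entropy,

$$\mathsf I(x_t;y_t|\mathcal G)\le\mathbb E\ln\det(I+LL^{\mathsf H}/\bar v)+M\,\mathbb E\ln(\bar v/v). \tag{13}$$

The rank of $L$ is at most $T$, and $\mathbb E\|L\|_F^2\le M\,\mathbb E\|B_t\|_F^2\le M(P_r+P_h)$. By concavity, the first term of (13) is at most

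$$T\ell,\qquad \ell=\ln\Big(1+\frac{\alpha(P_r+P_h)}{\beta\sigma^2}\Big).$$

For the second term, use $0\preceq A\preceq q_gF^{\mathsf H}F+q_hI$ and (3):

$$\mathbb E\ln\frac{\bar v}v\le\mathbb E\Big(\frac{\bar v}v-1\Big)=\mathbb E\frac{(\bar v-v)^2}{v\bar v}\le\frac{\mathbb E\|A\|_F^2}{\sigma^4}=O(1/K).$$

Thus (13) is at most $T\ell+O(1)$.

Let $\mathcal Y^+$ consist of $\mathcal Y$, $F$ and the side information. The side information adds at most its entropy to the mutual information. The chain rule over the independent data columns therefore gives

$$\mathsf I(X_d;\mathcal Y^+)\le T_d\big(T\ell+O(1)\big)+o(K^2).$$

Finally, $\sqrt2\,X_d$ has $2KT_d$ independent signs $b$ as its real and imaginary parts. Pinsker's inequality gives $\frac12\mathbb E(\mathbb E[b|\mathcal Y^+])^2\le\mathsf I(b;\mathcal Y^+)$. By independence, these informations sum to at most $\mathsf I(X_d;\mathcal Y^+)$. Hence

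$$\mathbb E\big\|\mathbb E[X_d|\mathcal Y^+]\big\|_F^2\le\mathsf I(X_d;\mathcal Y^+).$$

The left side equals $KT_d$ times one minus the normalized MMSE. Dividing by $KT_d$ proves (8). ∎

## Appendix B. Proof of Proposition 2(a)

We use the Marchenko–Pastur and Bai–Yin theorems [15, Chs. 3 and 5]. The latter concerns a $K\times J$ matrix with i.i.d. centered complex entries of unit variance and finite fourth moment, with $J/K\to r$. Its largest singular value, divided by $\sqrt K$, tends to $\sqrt r+1$. If $r>1$, the smallest tends to $\sqrt r-1$ on the same scale.

By these theorems and Gaussian concentration, with probability tending to one,

$$q_g\|F\|^2\le C/K,\qquad \max_n\big|\|f_n\|^2/(Kq_f)-1\big|\le K^{-1/4}, \tag{14}$$

and the spectral distribution of $\mathcal W=F^{\mathsf H}F/(Nq_f)$ tends to $\mu_\nu$ in probability. Normalized traces of $Q$ are bounded, so we may condition on a deterministic sequence of matrices $F$ with these properties. The $z_t$ are then i.i.d., $\|B_t\|^2=O(1/K)$, and

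$$R:=\mathbb E z_tz_t^{\mathsf H}=\rho(1-\rho)q_g\,\mathrm{diag}(\|f_1\|^2,\dots,\|f_N\|^2,0,\dots,0)+\bar B\bar B^{\mathsf H}, \tag{15}$$

where $\bar B=\mathbb EB_t$. In particular, $\|R\|=O(1/K)$.

**Step 1: concentration.** For any fixed $A$ with $\|A\|\le1$,

$$\mathbb E|z_t^{\mathsf H}Az_t-\mathrm{tr}(AR)|^2=O(1/K). \tag{16}$$

Indeed, given $s_t$, the variance is at most $K\|B_t\|^4=O(1/K)$ by (3). The conditional mean $\mathrm{tr}(B_t^{\mathsf H}AB_t)$ changes by $O(1/K)$ when one entry of $s_t$ is flipped, since $B_t$ changes in only one row. By the Efron–Stein inequality, its variance is $O(N/K^2)$.

Let $Q_t$ be $Q$ with column $t$ of $Z$ omitted. The difference $Q_t-Q$ has rank at most one and norm at most one. Efron–Stein, applied to the columns, gives $\mathrm{var}(\mathrm{tr}\,RQ)=O(1/K)$. Put $a=1/(\sigma^2+\mathbb E\,\mathrm{tr}\,RQ)$. Together with (16), this shows that

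$$\big(\sigma^2+z_t^{\mathsf H}Q_tz_t\big)^{-1}=a+O(K^{-1/2})\quad\text{in }L^2. \tag{17}$$

**Step 2: deterministic equivalent.** Let $\bar Q=(I+TaR)^{-1}$ and $\|A\|\le1$. The resolvent identity and the Sherman–Morrison formula give

$$\mathbb E\,\mathrm{tr}\big((\bar Q-Q)A\big)=\sum_t\mathbb E\Big[\frac{z_t^{\mathsf H}\bar QAQ_tz_t}{\sigma^2+z_t^{\mathsf H}Q_tz_t}-a\,\mathrm{tr}(R\bar QAQ)\Big].$$

Each numerator is bounded in $L^2$. Its mean given $Q_t$ is within $O(1/K)$ of $\mathrm{tr}(R\bar QAQ)$. By (17), each summand is $O(K^{-1/2})$, so

$$K^{-1}\,\mathbb E\,\mathrm{tr}\big((Q-\bar Q)A\big)=O(K^{-1/2}). \tag{18}$$

Put $u_K=\beta a$, which is bounded and bounded away from zero. Applying (18) to a multiple of $KR$ gives $1/a=\sigma^2+\mathrm{tr}\,R\bar Q+o(1)$. Multiplying by $u_K$, we obtain

$$\beta-\sigma^2u_K=K^{-1}\mathrm{tr}(I-\bar Q)+o(1). \tag{19}$$

**Step 3: evaluation.** Fix $u>0$. By (14) and (15), $I+KuR$ is within $o(1)$ in operator norm of $\mathrm{diag}(\gamma I_N,I_K)+Ku\bar B\bar B^{\mathsf H}$. By Woodbury's identity, the inverse of the latter matrix has diagonal blocks

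$$\gamma^{-1}I-\gamma^{-2}\rho^2Kq_g\,F\phi(\mathcal W)^{-1}F^{\mathsf H}\qquad\text{and}\qquad I-P_h\,\phi(\mathcal W)^{-1}.$$

Their normalized traces tend to $e_g(u)$ and $e_h(u)$, locally uniformly in $u$.

The right side of (10) is thus the limit of $K^{-1}\mathrm{tr}\big(I-(I+KuR)^{-1}\big)$. It is continuous and nondecreasing in $u$, and it vanishes as $u\to0$. The left side decreases strictly from $\beta$ to $-\infty$. So (10) has a unique positive solution, and by (19) it is the limit of $u_K$. Now (18) gives

$$N^{-1}\mathbb E\,\mathrm{tr}\,Q_{gg}\to e_g,\qquad K^{-1}\mathbb E\,\mathrm{tr}\,Q_{hh}\to e_h. \tag{20}$$

This proves the first assertion of (a) and the lower bound on $\mathcal E_H$. Without the RIS, the same argument gives $e_h=1/(1+uP_h)$ and $\beta-\sigma^2u=1-e_h$, which is (12).

**Step 4: the phase ambiguity.** Condition on $(\mathcal Y,F,X_d)$, and let $G^\star$ be the posterior mean of $G$. Then $G-G^\star$ is centered with covariance at most $q_gI$. For any estimator $\hat G$, the matrices $\hat GD-G^\star$ all lie in a fixed subspace of dimension at most $N+1$. The projection of $G-G^\star$ on that subspace has expected squared norm at most $(N+1)q_g$. Therefore

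$$\mathcal E_G\ge N^{-1}\mathbb E\,\mathrm{tr}\,Q_{gg}-\frac{N+1}{MN},$$

and (20) completes the proof. ∎

## Appendix C. Proof of Proposition 2(b) and (c)

The constants $c,C>0$ below depend on neither $K$ nor $\alpha$. Draw $(F',X')$ from the posterior of $(F,X)$ given $\mathcal Y$, conditionally independently of the true matrices. Form $Z'$ and $\Sigma'$ from this sample. Then $(\mathcal Y,F',X')$ has the same law as $(\mathcal Y,F,X)$, and $X'_p=X_p$.

**Step 1: the Gram matrix is observed.** Since the rows of $Y$ are conditionally Gaussian,

$$\mathbb E\|Y^{\mathsf H}Y/M-\Sigma\|_F^2=\mathbb E(\mathrm{tr}\,\Sigma)^2/M\le CK/\alpha. \tag{21}$$

The same bound holds for $\Sigma'$. Hence $\eta=\|\Sigma'-\Sigma\|_F$ satisfies $\mathbb E\eta^2\le CK/\alpha$.

**Step 2: a regularity event.** Let $Z^{(n)}$ be $Z$ with row $n$ deleted and with only the columns where $s_{nt}=0$ retained. Let $X^{(n)}$ consist of the columns of $X$ where $s_{nt}=1$. We claim that, with probability tending to one, $q_g\|F'\|^2\le C/K$ and, for all $n\le N$,

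$$\|Z\|\le C,\qquad s(Z),\ s(Z^{(n)})\ge c,\qquad s(X^{(n)}),\ s(X_p)\ge c\sqrt K. \tag{22}$$

Call this event $\Omega$. The bounds on $F'$ and $X_p$ follow from Bai–Yin, because $\beta_p>1$.

For the other bounds, condition on an $F$ that satisfies (14). For $v=(v_g,v_h)$, (15) gives

$$v^{\mathsf H}Rv\ge\frac cK\|v_g\|^2+\big\|\rho\sqrt{q_g}F^{\mathsf H}v_g+\sqrt{q_h}\,v_h\big\|^2 .$$

Since $q_g\|F\|^2\le C/K$, it follows that $KR\succeq cI$.

We now use a standard covariance bound. Let $\zeta_1,\dots,\zeta_J\in\mathbb C^d$ be i.i.d., and suppose that $v^{\mathsf H}\zeta_1$ has sub-Gaussian norm at most $\lambda$ for every unit vector $v$. For $0<\delta\le1$ and an absolute constant $c$,

$$\Pr\Big(\Big\|\frac1J\sum_j\zeta_j\zeta_j^{\mathsf H}-\mathbb E\zeta_1\zeta_1^{\mathsf H}\Big\|>\delta\lambda^2\Big)\le2\cdot9^{2d}e^{-c\delta^2J}.$$

This is Bernstein's inequality on a $\frac14$-net of the unit sphere of $\mathbb R^{2d}$ [16, Lemmas 5.2 and 5.4, Cor. 5.17].

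The vectors $\sqrt Kz_t$ and $x_t$ satisfy the hypothesis with $\lambda=O(1)$. Given row $n$ of $S$, the columns of $Z^{(n)}$ are i.i.d., and their covariance is a principal submatrix of $R$. Except with exponentially small probability, $Z^{(n)}$ has at least $(1-\rho)T/2$ columns and $X^{(n)}$ has at least $\rho T/2$. Choose $\delta$ small and then $\beta_0$ large, both in terms of $\nu,\rho,P_r,P_h$. Each remaining bound in (22) then fails with probability exponentially small in $K$. A union bound over $n$ proves the claim.

**Step 3: the Gram matrix determines $Z$ up to a unitary matrix.** Work on $\Omega$. By the polar decomposition, choose a unitary $U$ with $Z'(UZ)^{\mathsf H}\succeq0$. Put $\Delta=Z'-UZ$ and $\Gamma=Z'+UZ$. Then

$$\Sigma'-\Sigma=\tfrac12(\Delta^{\mathsf H}\Gamma+\Gamma^{\mathsf H}\Delta).$$

The matrix $\Delta\Gamma^{\mathsf H}$ is Hermitian, and $\Gamma\Gamma^{\mathsf H}\succeq UZZ^{\mathsf H}U^{\mathsf H}$. Consequently,

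$$\eta^2=\tfrac12\|\Gamma^{\mathsf H}\Delta\|_F^2+\tfrac12\mathrm{tr}\big((\Delta\Gamma^{\mathsf H})^2\big)\ge\tfrac12s(Z)^2\|\Delta\|_F^2 ,$$

so $\|\Delta\|_F\le C\eta$.

**Step 4: the zeros and the pilots determine the unitary matrix.** For $n\le N$, let $r_n$ be row $n$ of $U$ with its diagonal entry deleted. Row $n$ of both $Z$ and $Z'$ vanishes wherever $s_{nt}=0$. Hence $\|r_nZ^{(n)}\|$ is at most the norm of row $n$ of $\Delta$. By (22),

$$\sum_{n\le N}\|r_n\|^2\le C\eta^2 .$$

Let $D$ be the diagonal unitary matrix of the phases of $U_{11},\dots,U_{NN}$. Since $(1-|U_{nn}|)^2\le1-|U_{nn}|^2=\|r_n\|^2$, we get

$$\|U_{gg}-D\|_F+\|U_{gh}\|_F\le C\eta.$$

Unitarity gives $\|U_{hg}\|_F^2=N-\|U_{gg}\|_F^2=\|U_{gh}\|_F^2$.

On the pilot columns, the last $K$ rows of both $Z$ and $Z'$ equal $\sqrt{q_h}X_p$. Thus

$$\sqrt{q_h}\,\|(I-U_{hh})X_p\|_F\le\|U_{hg}\|_F\|Z\|+\|\Delta\|_F\le C\eta,$$

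and (22) gives $\|I-U_{hh}\|_F\le C\eta$. With $\tilde D=\mathrm{diag}(D,I)$, we conclude that $\|U-\tilde D\|_F\le C\eta$, and therefore

$$\|Z'-\tilde DZ\|_F\le C\eta. \tag{23}$$

**Step 5: estimation of $X$ and $F$.** The last $K$ rows of (23) give $\sqrt{q_h}\|X'-X\|_F\le C\eta$. The first $N$ rows of $Z'-\tilde DZ$ are

$$\sqrt{q_g}\,S\odot\big((F'-DF)X\big)+\sqrt{q_g}\,S\odot\big(F'(X'-X)\big).$$

The second term has Frobenius norm at most $\sqrt{q_g}\|F'\|\,\|X'-X\|_F\le C\eta$. By the bound on $s(X^{(n)})$, the first has Frobenius norm at least $c\sqrt{Kq_g}\|F'-DF\|_F$. Hence, on $\Omega$, each of

$$\frac{\|Z'-\tilde DZ\|_F^2}K,\qquad\frac{\|X'-X\|_F^2}{KT_d},\qquad\frac{\|F'-DF\|_F^2}{NKq_f} \tag{24}$$

is at most $C\eta^2/K$.

Outside $\Omega$, put $D=I$. The quantities in (24) then have bounded second moments, so the complement of $\Omega$ contributes $o(1)$ to their expectations. Each expectation is therefore at most $C/\alpha+o(1)$. Using $X'_d$ and $F'$ as estimators proves the required bounds on $\mathcal E_X$ and $\mathcal E_F$.

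**Step 6: estimation of $G$ and $H$.** Obtain $\hat\Sigma$ from $Y^{\mathsf H}Y/M$ by raising every eigenvalue below $\sigma^2$ to $\sigma^2$. This is the Frobenius projection onto a convex set that contains $\Sigma$, so $\hat\Sigma$ also satisfies (21). Define $\hat\Theta=Y\hat\Sigma^{-1}Z'^{\mathsf H}$. By (2),

$$\hat\Theta\tilde D-\Theta^\star=Y\hat\Sigma^{-1}\Big[(Z'^{\mathsf H}\tilde D-Z^{\mathsf H})+(\Sigma-\hat\Sigma)\Sigma^{-1}Z^{\mathsf H}\Big].$$

The bounds $\|Y\hat\Sigma^{-1}\|\le\sqrt M/\sigma$ and $\|\Sigma^{-1}Z^{\mathsf H}\|\le1/(2\sigma)$ hold deterministically. With (21) and Step 5, they give

$$\mathbb E\|\hat\Theta\tilde D-\Theta^\star\|_F^2\le MK\big(C/\alpha+o(1)\big).$$

This difference is a function of $(\mathcal Y,F,X,F',X')$, and $\Theta-\Theta^\star$ has mean zero given those variables. The two squared errors therefore add, in each block. Take $\sqrt{q_g}\hat\Theta_g$ and $\sqrt{q_h}\hat\Theta_h$ as estimators, noting that $\tilde D$ acts trivially on the $h$ block. By (20),

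$$\mathcal E_G\le e_g+C/\alpha+o(1),\qquad \mathcal E_H\le e_h+C/\alpha+o(1).$$

Together with part (a), this proves (11).

Without the RIS, $Z=\sqrt{q_h}X$. The needed bounds on $\|Z\|$, $s(Z)$ and $s(X_p)$ then follow from Bai–Yin and $\beta_p>1$ alone. The same steps, with the $g$ block deleted, prove part (c). ∎
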